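\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathrm{T}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\xo}{\overline{x}_0}
\newcommand{\ad}{\mathrm{ad}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\pd}[1]{\frac{\partial}{\partial #1}}
\newcommand{\ddu}[2]{\frac{\partial}{\partial u_{#1}^{(#2)}}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\title{\textbf{Flatness by Pure Prolongation:\\ A Short Proof of L\'evine's Conditions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A smooth control system is flat by pure prolongation at a point if adding
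integrators to its inputs makes it static feedback linearizable near that point.
L\'evine characterized this property by the existence of a prolongation, leaving
one input untouched, for which two filtrations of distributions satisfy constant
dimension, involutivity, invariance and rank conditions. We give a short proof of
his theorem. It rests on two elementary lemmas, neither of which computes the
coefficients of the iterated Lie brackets. The static feedback linearization
theorem is not quoted: beyond calculus and linear algebra, we use only the
Frobenius theorem.
\end{abstract}

\noindent\textbf{\textit{Keywords---}} differential flatness; pure prolongation;
feedback linearization; first integrals; Frobenius theorem.

\section{Introduction}

The systems that become linear and controllable after a change of coordinates and
a \emph{static feedback} were characterized by Jakubczyk and Respondek \cite{JR}
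and by Hunt, Su and Meyer \cite{HSM}. Allowing \emph{dynamic feedback}
\cite{CLM89,CLM91} enlarges this class and leads to \emph{differential flatness}
(see \cite{FLMR}).

The simplest dynamic feedback is a \emph{pure prolongation}, which places a chain
of integrators in front of each of the given inputs. Bounds on the lengths of
these chains are obtained in \cite{ST,FF}, and a constructive sufficient condition
in \cite{BC}. Prolongations of transformed inputs, which we do not consider, are
studied for instance in \cite{NRL,HGS}.

The main result of L\'evine's paper \cite[Theorem~4.1]{L} gives necessary and
sufficient conditions for flatness by pure prolongation in terms of two
filtrations, $\Gamma_k^{(\bj)}$ and $\Delta_k^{(\bj)}$. It is applied to driftless
systems in \cite{LF}. The only proof known to us is the original one, which has
four ingredients: a recursion for the coefficients of the iterated brackets,
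keeping track of the input derivatives on which they depend \cite[Lemma~3.1]{L};
an induction with three cases that decomposes the prolonged distributions
\cite[Proposition~3.2]{L}; the theorem of \cite{JR,HSM}, quoted without proof; and
a reduction to the case where one input is not prolonged \cite[Lemma~4.1]{L}.

We prove the same local theorem, for $C^\infty$ systems with any number of inputs.
The simplifications are the following.
\begin{itemize}
\item[1.] \textbf{The first two ingredients give way to one observation}
(Lemma~\ref{split:lem}). The generators of both filtrations have constant
components along the added coordinates, so their brackets have no component there.
\item[2.] \textbf{One identity yields both implications}
(Lemma~\ref{shift:lem}), without appeal to \cite{JR,HSM}. For necessity, it shows
that the generators are triangular in linearizing coordinates. For sufficiency, it
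produces a flag of subspaces of $\R^m$, and a basis adapted to this flag selects
all the flat outputs at once.
\item[3.] \textbf{The reduction is read off the linearizing coordinates.} If every
input is prolonged, one deletes the first coordinate of each chain.
\end{itemize}

The theorem and the decomposition \eqref{split:eq} are due to L\'evine, who finds
earlier forms of the latter in \cite{CLM91,BC,FF}, among others.
Lemma~\ref{shift:lem} is the classical identity behind the notion of relative
degree \cite[Section~4.1]{I}. Building linearizing outputs from first integrals is
also classical \cite{JR,HSM}, \cite[Section~5.2]{I}, as is the use of adapted bases
for this purpose \cite{GS}. Our flag argument is a short form of that construction.

Section~\ref{recall:sec} recalls the definitions, and Section~\ref{dist:sec}
contains the two lemmas. The theorem is stated and proved in
Section~\ref{flat:sec}. An example and concluding remarks follow.

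\section{Recalls on Pure Prolongations and Feedback Linearization}\label{recall:sec}

We study the system
\begin{equation}\label{sys:eq}
\dot x=f(x,u),\qquad x\in X,\quad u\in\R^m,
\end{equation}
where $X$ is a manifold of dimension $n$ and $f$ is $C^\infty$. We fix a point
$\xo=(x_0,u_0,\dot u_0,\ldots)$, not necessarily an equilibrium, and use the same
symbol for its finite truncations. (In \cite{L} this point is shifted to
$\overline 0$.) All functions, vector fields and distributions are smooth germs at
$\xo$, so an identity between them is meant to hold near $\xo$. We write $\xi h$
for the derivative of a function $h$ along a vector field $\xi$.

\subsection{Recalls on Pure Prolongations}

For $\bj=(j_1,\ldots,j_m)\in\N^m$, let $|\bj|\triangleq j_1+\cdots+j_m$ and
$\bj\pm\one\triangleq(j_1\pm1,\ldots,j_m\pm1)$. The manifold
$X^{(\bj)}\triangleq X\times\R^m\times\R^{|\bj|}$ has coordinates $x$,
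$u_p^{(0)}=u_p$, and the \emph{added coordinates} $u_p^{(s)}$, where
$1\le s\le j_p$ and $1\le p\le m$. The \emph{pure prolongation} $\Sigma^{(\bj)}$ of
\eqref{sys:eq} is the control-affine system on $X^{(\bj)}$ with inputs
$u_p^{(j_p+1)}$ whose drift and control vector fields are
\[
g\triangleq f(x,u)\pd{x}+\sum_{p=1}^m\sum_{s=0}^{j_p-1}u_p^{(s+1)}\ddu{p}{s},
\qquad b_p\triangleq\ddu{p}{j_p},\quad p=1,\ldots,m.
\]
Thus the time derivative of a function $h$ on $X^{(\bj)}$ is
\begin{equation}\label{dot:eq}
\dot h=gh+\sum_{p=1}^m u_p^{(j_p+1)}\,b_ph .
\end{equation}

\subsection{Recalls on Feedback Linearization}

The system $\Sigma^{(\bj)}$ is \emph{feedback linearizable} at $\xo$ if a local
diffeomorphism and an invertible static feedback bring it to the Brunovsk\'y form
$y_i^{(r_i+1)}=v_i$, $i=1,\ldots,m$, with $r_i\ge0$. The functions
$z_{i,k}\triangleq y_i^{(r_i-k)}$, for $1\le i\le m$ and $0\le k\le r_i$, are then
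local coordinates on $X^{(\bj)}$ such that $\dot z_{i,k}=z_{i,k-1}$ for $k\ge1$. By
\eqref{dot:eq}, these relations are equivalent to
\begin{equation}\label{chain:eq}
b_1z_{i,k}=\cdots=b_mz_{i,k}=0,\qquad gz_{i,k}=z_{i,k-1}\qquad(1\le k\le r_i).
\end{equation}
We call \emph{chain coordinates} any local coordinates, indexed in this way, that
satisfy \eqref{chain:eq}. In such coordinates,
\begin{equation}\label{A:eq}
b_p=\sum_{i=1}^m A_{ip}\pd{z_{i,0}},\qquad A_{ip}\triangleq b_pz_{i,0}.
\end{equation}
The matrix $A$ is invertible because the $b_p$ are independent. By \eqref{dot:eq},
$v_i=\dot z_{i,0}$ is therefore an invertible feedback. Hence
\emph{$\Sigma^{(\bj)}$ is feedback linearizable if and only if it has chain
coordinates.}

\subsection{Recalls on Distributions}

A distribution is \emph{involutive} if its sections are closed under the Lie
bracket. When its dimension is constant, it suffices to test the brackets of a
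family of generators. A \emph{first integral} is a function annihilated by all the
sections. We use the Frobenius theorem (see \cite[Chapter~19]{Lee}) in the
following form.

\begin{thm}[Frobenius]\label{frob:thm}
Let $G$ be an involutive distribution of constant dimension near a point $q$. Every
covector at $q$ that annihilates $G(q)$ is equal to $dh(q)$ for some local first
integral $h$ of $G$.
\end{thm}

\section{Distributions of the Prolonged System}\label{dist:sec}

In this section $\bj\in\N^m$ is arbitrary. For $k\ge0$, L\'evine's distributions are
\begin{align*}
\Gamma_k^{(\bj)}&\triangleq\spn\Big\{\ddu{p}{j_p-l}\;\Big|\;1\le p\le m,\ 
0\le l\le\min(k,j_p-1)\Big\},\\
\Delta_k^{(\bj)}&\triangleq\spn\Big\{\ad_g^{\,l-j_p}\ddu{p}{0}\;\Big|\;1\le p\le m,\ 
j_p\le l\le k\Big\},
\end{align*}
where $\ad_g\xi=[g,\xi]$. We drop the superscript when $\bj$ is fixed. The
inclusion $[\Gamma_k,\Delta_k]\subset\Delta_k$ refers, as in the computations of
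\cite{L}, to the brackets of the displayed generators.\footnote{When $\Delta_k$ has
constant dimension, one may equally use all its sections. One may not use all the
sections of $\Gamma_k$, since $[u_1\gamma,\partial/\partial u_1]=-\gamma$ for each
generator $\gamma$ of $\Gamma_k$.} We also set
\[
e_{p,0}\triangleq b_p,\qquad e_{p,l+1}\triangleq[e_{p,l},g],\qquad
G_k\triangleq\spn\{e_{p,l}\mid 1\le p\le m,\ 0\le l\le k\},\qquad G_{-1}\triangleq0 .
\]

\subsection{Decomposition}

\begin{lem}\label{split:lem}
For every $k\ge0$:
\begin{itemize}
\item[(a)] $G_k$ is involutive with constant dimension if and only if $\Delta_k$ is
involutive with constant dimension and $[\Gamma_k,\Delta_k]\subset\Delta_k$;
\item[(b)] $G_k=\T X^{(\bj)}$ if and only if $\Delta_k=\T X\times\T\R^m$ and
$\Gamma_k=\T\R^{|\bj|}$.
\end{itemize}
\end{lem}

\begin{proof}
For $1\le s\le j_p$ we have
$[\partial/\partial u_p^{(s)},g]=\partial/\partial u_p^{(s-1)}$, so
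$e_{p,l}=\partial/\partial u_p^{(j_p-l)}$ for $l\le j_p$. Up to sign, the generators
$e_{p,l}$ of $G_k$ are therefore those of $\Gamma_k$ (when $l<j_p$) and those of
$\Delta_k$ (when $l\ge j_p$).

Let $H\triangleq\T X\times\T\R^m$. Its sections are the vector fields that
annihilate the added coordinates. Since $g$ sends each added coordinate to another
one or to $0$, we have $[g,H]\subset H$, and so $\Delta_k\subset H$. On the other
hand, $\Gamma_k$ lies in the complement $\T\R^{|\bj|}$ of $H$. Thus
\begin{equation}\label{split:eq}
G_k=\Gamma_k\oplus\Delta_k,\qquad \Delta_k=G_k\cap H .
\end{equation}
This proves (b). As $\dim\Gamma_k$ is constant, it also shows that $\dim G_k$ is
constant exactly when $\dim\Delta_k$ is.

Each generator sends each added coordinate to a constant, $0$ or $1$. The bracket
of two generators therefore lies in $H$, so it belongs to $G_k$ if and only if it
belongs to $\Delta_k$. Since the generators of $\Gamma_k$ commute, (a) follows.
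\end{proof}

\subsection{First Integrals}

For a function $h$ on $X^{(\bj)}$ and $k\ge0$, let
\[
\sigma_k(h)\triangleq(e_{1,k}h,\ldots,e_{m,k}h),\qquad
I_k\triangleq\{h\mid\sigma_l(h)=0\text{ for }0\le l<k\}.
\]
Thus $I_k$ is the real vector space of first integrals of $G_{k-1}$, and $I_0$
contains every function.

\begin{lem}\label{shift:lem}
Let $k\ge0$. Then $h\in I_{k+1}$ if and only if $\sigma_0(h)=0$ and $gh\in I_k$. In
that case $\sigma_{k+1}(h)=\sigma_k(gh)$.
\end{lem}

\begin{proof}
By the definition of the bracket, $\sigma_{l+1}(h)=\sigma_l(gh)-g\,\sigma_l(h)$.
Hence $\sigma_{l+1}(h)=\sigma_l(gh)$ whenever $\sigma_l(h)=0$. Under either
hypothesis, this applies successively to $l=0,\ldots,k$.
\end{proof}

\section{Characterization of Flatness by Pure Prolongation}\label{flat:sec}

\subsection{Definition}

\begin{defn}[\cite{L,LF}]
System \eqref{sys:eq} is \emph{flat by pure prolongation}, or \emph{$P^2$-flat}, at
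$\xo$ if $\Sigma^{(\bj)}$ is feedback linearizable at $\xo$ for some $\bj\in\N^m$.
\end{defn}

\begin{rem}
Definition~4.2 of \cite{L} asks that the linear system be a pure prolongation of
$\dot y=v$, that is, that every $r_i$ be at least $1$. As noted there, this defines
the same class. Indeed, since $A$ is invertible, adjoining the functions
$\dot z_{i,0}$ to chain coordinates of $\Sigma^{(\bj)}$ gives chain coordinates of
$\Sigma^{(\bj+\one)}$ in which every chain is longer by one.
\end{rem}

\subsection{Necessary and Sufficient Conditions}

\begin{thm}[{L\'evine \cite[Theorem~4.1]{L}}]\label{main:thm}
The smooth system \eqref{sys:eq} is $P^2$-flat at $\xo$ if and only if, after
renumbering the inputs, there is $\bj\in\N^m$ with $0=j_1\le\cdots\le j_m$ such
that, near $\xo$:
\begin{itemize}
\item[(i)] $\Delta_k^{(\bj)}$ is involutive with constant dimension for all $k\ge0$;
\item[(ii)] $[\Gamma_k^{(\bj)},\Delta_k^{(\bj)}]\subset\Delta_k^{(\bj)}$ for all $k\ge0$;
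\item[(iii)] there is $k_\star$ such that $\Delta_k^{(\bj)}=\T X\times\T\R^m$ and
$\Gamma_k^{(\bj)}=\T\R^{|\bj|}$ for all $k\ge k_\star$.
\end{itemize}
Moreover, any given $\bj\in\N^m$ satisfies (i)--(iii) if and only if
$\Sigma^{(\bj)}$ is feedback linearizable at $\xo$.
\end{thm}

\begin{proof}
We first prove the last assertion, and then show that one may take $j_1=0$.

\medskip\noindent\emph{Necessity.}
Let $(z_{i,k})$ be chain coordinates of $\Sigma^{(\bj)}$. By \eqref{chain:eq},
Lemma~\ref{shift:lem} and induction on $k$, the function $z_{i,k}$ belongs to $I_k$
and $\sigma_k(z_{i,k})$ is the $i$th row of $A$. In other words,
$e_{p,k}z_{i,l}=0$ for $l>k$ and $e_{p,k}z_{i,k}=A_{ip}$, so that
\[
e_{p,k}\equiv\sum_{i:\,r_i\ge k}A_{ip}\pd{z_{i,k}}
\quad\text{modulo}\quad\spn\Big\{\pd{z_{i,l}}\;\Big|\;l<k\Big\}.
\]
Since the rows of $A$ are independent, it follows by induction that
\begin{equation}\label{G:eq}
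G_k=\spn\Big\{\pd{z_{i,l}}\;\Big|\;1\le i\le m,\ 0\le l\le\min(k,r_i)\Big\}.
\end{equation}
This distribution is involutive, has constant dimension, and equals $\T X^{(\bj)}$
for $k\ge\max_i r_i$. Lemma~\ref{split:lem} gives (i)--(iii).

\medskip\noindent\emph{Sufficiency.}
Assume (i)--(iii). By Lemma~\ref{split:lem}, every $G_k$ is involutive with
constant dimension, and $G_{k_\star}=\T X^{(\bj)}$. Let $E_k$ be the space of
covectors at $\xo$ that annihilate $G_{k-1}(\xo)$. These spaces decrease from the
whole cotangent space $E_0$ to $E_{k_\star+1}=0$. By Theorem~\ref{frob:thm},
$E_k=\{dh(\xo)\mid h\in I_k\}$. Evaluation on $e_{1,k},\ldots,e_{m,k}$ is a linear
map $E_k\to\R^m$ with kernel $E_{k+1}$, so it induces an isomorphism
\begin{equation}\label{iso:eq}
E_k/E_{k+1}\;\simeq\;S_k\triangleq\{\sigma_k(h)(\xo)\mid h\in I_k\}.
\end{equation}
We have $S_0=\R^m$ because the $b_p$ are independent, and $S_{k+1}\subset S_k$ by
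Lemma~\ref{shift:lem}. This gives a flag
\[
\R^m=S_0\supset S_1\supset\cdots\supset S_{k_\star+1}=0 .
\]

Choose a basis $a_1,\ldots,a_m$ of $\R^m$ that contains a basis of each $S_k$. Let
$r_i$ be the largest $k$ such that $a_i\in S_k$, pick $y_i\in I_{r_i}$ with
$\sigma_{r_i}(y_i)(\xo)=a_i$, and set
\[
z_{i,k}\triangleq g^{\,r_i-k}y_i,\qquad 0\le k\le r_i .
\]
By Lemma~\ref{shift:lem}, $z_{i,k}\in I_k$ and $\sigma_k(z_{i,k})(\xo)=a_i$. In
particular \eqref{chain:eq} holds. For each $k$, the $a_i$ with $r_i\ge k$ form a
basis of $S_k$, so by \eqref{iso:eq} the corresponding $dz_{i,k}(\xo)$ form a basis
of $E_k$ modulo $E_{k+1}$. Taken together, the $dz_{i,k}(\xo)$ are therefore a basis
of $E_0$. Hence the $z_{i,k}$ are chain coordinates, and $\Sigma^{(\bj)}$ is
feedback linearizable.

\medskip\noindent\emph{Reduction to $j_1=0$.}
Let \eqref{sys:eq} be $P^2$-flat. Take $\bj$ with $|\bj|$ minimal such that
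$\Sigma^{(\bj)}$ has chain coordinates $(z_{i,k})$, and suppose that every
$j_p\ge1$. Then $G_1$ is spanned by the $2m$ independent fields
$\partial/\partial u_p^{(j_p)}$ and $\partial/\partial u_p^{(j_p-1)}$, so
\eqref{G:eq} forces every $r_i\ge1$. Deleting $z_{1,0},\ldots,z_{m,0}$ thus leaves
$m$ nonempty chains. By \eqref{chain:eq}, the remaining functions do not depend on
the $u_p^{(j_p)}$, so they are functions on $X^{(\bj-\one)}$. They are independent,
and their number is $\dim X^{(\bj)}-m=\dim X^{(\bj-\one)}$. Their time derivatives
are the same for both systems, so $\dot z_{i,k}=z_{i,k-1}$ still holds for $k\ge2$.
After a shift of the index $k$, they are chain coordinates of
$\Sigma^{(\bj-\one)}$, which contradicts minimality. Hence some $j_p$ is zero, and
it remains to number the inputs by increasing $j_p$.
\end{proof}

\begin{rem}
By \eqref{G:eq}, the least possible $k_\star$ in (iii) is $\max_i r_i$. This is also
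the index at which the sequence $G_k$ becomes stationary, denoted by
$k_\star^{(\bj)}$ in \cite{L}, and it is at most $\sum_i r_i=n+|\bj|$. The functions
$y_i$ built above are flat outputs, and the integers $r_i+1$ are the Brunovsk\'y
indices of $\Sigma^{(\bj)}$. If $g(\xo)=0$, subtracting constants from the $y_i$
centers the chain coordinates at $\xo$.
\end{rem}

\section{Example}\label{ex:sec}

We illustrate the flag on the following system from \cite{MMR}, treated in
\cite[Section~5.1]{L}:
\[
x_1^{(3)}=u_1,\qquad \ddot x_2=u_2,\qquad \dot x_3=u_1u_2 .
\]
Keeping the numbering of the inputs, take $\bj=(4,0)$ and a point where
$\ddot u_1\neq0$. Then $e_{1,l}=\partial/\partial u_1^{(4-l)}$ for $l\le4$, and
\begin{gather*}
e_{1,5}=\pd{\ddot x_1}+u_2\pd{x_3},\qquad e_{1,6}=\pd{\dot x_1},\qquad
e_{1,7}=\pd{x_1},\\
e_{2,0}=\pd{u_2},\qquad e_{2,1}=\pd{\dot x_2}+u_1\pd{x_3},\qquad
e_{2,2}=\pd{x_2}-\dot u_1\pd{x_3},\qquad e_{2,3}=\ddot u_1\pd{x_3}.
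\end{gather*}
All the other generators, and all the brackets of generators, are multiples of
$\partial/\partial x_3$, which lies in $\Delta_k$ for $k\ge3$. The generators with
$l\le2$ commute, and $G_7$ has the full dimension $12$. Thus (i)--(iii) hold.

The flag is $S_0=\cdots=S_3=\R^2$, $S_4=\cdots=S_7=\R\times\{0\}$, $S_8=0$. The
functions
\[
y_1=x_1\in I_7,\qquad y_2=x_3-u_1\dot x_2+\dot u_1x_2\in I_3
\]
give the adapted basis $\sigma_7(y_1)=(1,0)$, $\sigma_3(y_2)=(x_2,\ddot u_1)$. We
recover the flat outputs of \cite{L}, with linear model $y_1^{(8)}=v_1$,
$y_2^{(4)}=v_2$.

\section{Concluding Remarks}

The special form of a pure prolongation enters the proof through two facts only:
the bracket $[\partial/\partial u_p^{(s)},g]$ equals
$\partial/\partial u_p^{(s-1)}$ for $1\le s\le j_p$, and the drift sends each added
coordinate to another one or to zero. The rest is the Frobenius theorem and the
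choice of a basis of $\R^m$. The theorem tests a given prolongation order. The
search for a suitable order, which is the subject of the bounds in \cite{ST,FF} and
of the algorithm in \cite[Section~4.3]{L}, is a separate question that we have not
addressed.

\end{document}
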